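\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{skor}{Skorokhod's embedding}
\newtheorem*{gauss}{Maxima of stationary Gaussian processes}

\begin{document}

\begin{frontmatter}
\title{Short proofs of the null asymptotics for Markov chain mixture detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Short proofs are given of the two theorems of Fitzpatrick and Stewart on the log-likelihood ratio statistic for testing one mixture component against two. The first theorem, that the statistic diverges when the score variances are finite but unbounded, is obtained without its asymptotic normality hypothesis. The second, that for right-censored exponential components the statistic minus \(\log\log n\) has a Gumbel limit, is obtained over the whole parameter space by comparing the profile likelihood directly with a stationary Gaussian process. The comparison rests on elementary inequalities for the logarithm, a mean-square coupling at fixed points and a geometric series. It needs no uniform strong approximation, no iterated-logarithm bounds and no theory of locally stationary processes.
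\end{abstract}

\begin{keyword}
mixture model, likelihood ratio, censoring, Gumbel distribution
\MSC[2020] 62F05\sep 62M02\sep 60G70
\end{keyword}
\end{frontmatter}

\section{Introduction}

A two-component mixture is often the first model tried when a population is suspected of being heterogeneous, and it is natural to compare it with a single component by the log-likelihood ratio test (LRT). For example, \cite{frydman05} used this test to ask whether corporate bond ratings follow one Markov chain or a mixture of two chains running at different speeds. The test is hard to calibrate because the second component is not identified under the null hypothesis.

\cite{hartigan85} found that for normal location mixtures the LRT statistic \(\Lambda_n\) tends to infinity with the sample size \(n\), because the model contains arbitrarily many nearly uncorrelated scores. \cite{fukumizu03} carried this idea over to locally conic models. Gumbel limits with a \(\log\log n\) centring were established for normal mixtures by \cite{bickelchernoff93} and \cite{liushao04}, and for one-sided gamma scale mixtures by \cite{liu03}.

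\cite{fs21} proved two theorems motivated by Frydman's problem. The first gives a condition on the score variances under which \(\Lambda_n\) diverges; its proof concludes by appealing to Fukumizu's argument. The second, which is much the harder, gives the limiting distribution of \(\Lambda_n\) for a two-state chain with an absorbing state. Its proof is outlined there, with details in \citet[Chapter~5]{fitzpatrick16}, and adapts that of \cite{liu03}. The score process is approximated by a Gaussian process, with uniform error \(O_p(1/\log n)\), for rates between \(\log n\) and \(n(\log n)^{-4}\). The likelihood is expanded quadratically on that interval, and outside it both the score and the likelihood are given triple-logarithmic bounds. Censoring makes the Gaussian process non-stationary, so its maximum is treated by the locally stationary theory of \cite{huesler90,huesler95}. Arguments of this general type remain in use: see \cite{shidrton24}, where the Hungarian construction and weighted empirical process bounds are applied to normal mixtures.

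We give complete and shorter proofs of both theorems. For the second we keep two features of \cite{liu03}: the division of the rates into three ranges, and their stationary Gaussian process. The simplification comes from two observations. First, in the middle range all the errors are bounded by multiples of Laplace transforms of non-negative functions, and these bounds grow by at most a constant factor when the rate is doubled. Uniformity therefore follows by summing second moments along a geometric sequence, and the empirical process need only be approximated at one point at a time. Second, this works for all rates from a large constant up to a small multiple of \(n\). What is left over contributes only \(O_p(1)\), as two elementary inequalities show. Beyond basic probability we use two textbook results, Skorokhod's embedding and the limit law for the maximum of a smooth stationary Gaussian process. The latter is also an input to the proof of \cite{liu03}.

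Section \ref{sec:general} proves the divergence theorem and section \ref{sec:markov} applies it to Markov chains. Section \ref{sec:exact}, which is independent of those arguments, proves the Gumbel limit. Section \ref{sec:remarks} contains some closing comments.

\section{Divergence in the general two-component problem}
\label{sec:general}

Let \(X_1,\ldots,X_n\) be independent with a known density \(f_0\), and let \(\{f_\theta\colon\theta\in\Theta\}\) be densities which vanish wherever \(f_0\) does. Probabilities and expectations refer to \(f_0\). We write \(\|\cdot\|\) for the \(L^2\) norm of a random variable and \(x_+=\max(x,0)\). Put
\begin{align*}
z_\theta=f_\theta/f_0-1\,,\qquad v_\theta=E\left[z_\theta(X_1)^2\right],
\end{align*}
so that \(z_\theta\geq-1\), \(E z_\theta(X_1)=0\) and \(E|z_\theta(X_1)|\leq2\). The profile log-likelihood ratio and the LRT statistic for testing \(f_0\) against the mixtures \((1-p)f_0+pf_\theta\) are
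\begin{align*}
\Lambda_n(\theta)=\sup_{0\leq p\leq1}\sum_{i=1}^n\log\{1+pz_\theta(X_i)\}\,,
\qquad
\Lambda_n=\sup_{\theta\in\Theta}\Lambda_n(\theta)\,.
\end{align*}

The following is Theorem 1 of \cite{fs21}, without their assumption that each \(\Lambda_n(\theta)\) with \(v_\theta<\infty\) has a quadratic expansion. Such expansions are in fact automatic \citep[see][Theorem~2.4]{zhangvolgushev25}, but we shall not need them.

\begin{thm}
\label{thm:diverge}
If \(\Theta\) contains a sequence \(\{\theta_j\}\) for which the variances \(v_{\theta_j}\) are finite and tend to infinity, then \(\Lambda_n\stackrel{P}{\to}\infty\).
\end{thm}

\begin{proof}
We may assume that every \(v_{\theta_j}\geq4\). Let \(s_j=v_{\theta_j}^{-1/2}z_{\theta_j}\), and let \(Z_1,Z_2,\ldots\) be jointly Gaussian with mean zero and the same covariances as \(s_1(X_1),s_2(X_1),\ldots\). Take \(p=(nv_{\theta_j})^{-1/2}\leq\frac12\). Since \(\log(1+x)\geq x-x^2\) for \(x\geq-\frac12\),
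\begin{align*}
\Lambda_n\geq n^{-1/2}\sum_{i=1}^n s_j(X_i)-n^{-1}\sum_{i=1}^n s_j(X_i)^2\qquad\text{for every }j\,.
\end{align*}
Fix a real \(x\). By the multivariate central limit theorem and the law of large numbers, for every \(k\),
\begin{align*}
\limsup_{n\to\infty}P\{\Lambda_n\leq x-1\}\leq q_k:=P\{Z_1\leq x,\ldots,Z_k\leq x\}\,.
\end{align*}
It remains to show that the decreasing limit \(q\) of the \(q_k\) is zero. For any \(a>0\),
\begin{align*}
|E(Z_iZ_j)|\leq 2a\,v_{\theta_j}^{-1/2}+\big\|s_i(X_1)1\{|s_i(X_1)|>a\}\big\|\,,
\end{align*}
so \(E(Z_iZ_j)\to0\) as \(j\to\infty\) with \(i\) fixed. Hence, with \(\Phi\) the standard normal distribution function,
\begin{align*}
q\leq\lim_{j\to\infty}P\{Z_1\leq x,\ldots,Z_k\leq x,\ Z_j\leq x\}=q_k\Phi(x)\,.
\end{align*}
Letting \(k\to\infty\) gives \(q\leq q\Phi(x)\), and so \(q=0\).
\end{proof}

As \cite{fs21} note, divergence carries over to the composite null hypothesis whenever the one-component LRT statistic is \(O_p(1)\), since the composite statistic is at least \(\Lambda_n\) minus that quantity.

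\section{Application to continuous-time Markov chains}
\label{sec:markov}

Let \(f_0\) describe a finite-state chain observed up to time \(T\), which starts in state \(j\) with probability \(w_j\) and leaves state \(j\) at rate \(\beta_j\). Absorbing states have \(\beta_j=0\). Assume that \(w_j\beta_j>0\) for some \(j\), and put \(\beta=\max_j\beta_j\). As in \cite{fs21}, let \(f_\theta\) describe the same chain with all rates multiplied by \(\theta>1\). For a path which makes \(M\) jumps and spends total time \(t_j\) in state \(j\),
\begin{align*}
f_\theta/f_0=\theta^M\exp\Big\{-(\theta-1)\sum_j\beta_jt_j\Big\}\leq\theta^M\,.
\end{align*}
Thus \(v_\theta<\infty\), because \(M\) is stochastically dominated by a Poisson variable with mean \(\beta T\). The event that a jump occurs by time \(T/\theta\) has probability at most \(\beta T/\theta\) under \(f_0\), and probability \(\kappa=\sum_jw_j(1-e^{-\beta_jT})>0\) under \(f_\theta\). The Cauchy--Schwarz inequality gives \(\kappa^2\leq(1+v_\theta)\beta T/\theta\), so \(v_\theta\to\infty\) as \(\theta\to\infty\). By Theorem \ref{thm:diverge}, the LRT statistic diverges in any mixture model containing these alternatives, including that of \cite{frydman05}.

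\section{The limiting distribution for a two-state chain}
\label{sec:exact}

Consider a chain which moves at rate \(\theta>0\) from its initial state to an absorbing state, and is watched up to a fixed time \(T\in(0,\infty)\). The observation is an exponential variable censored at \(T\). Let \(\nu\) be Lebesgue measure on \((0,T)\) plus a unit mass at \(T\). The density with respect to \(\nu\) equals \(\theta e^{-\theta x}\) for \(x<T\) and \(e^{-\theta T}\) for \(x=T\). We choose the unit of time so that the null rate is 1, and the supremum defining \(\Lambda_n\) is over all \(\theta>0\). The following is Theorem 2 of \cite{fs21}.

\begin{thm}
\label{thm:gumbel}
In the censored exponential model, for every real \(x\),
\begin{align*}
P\{\Lambda_n-\log\log n+\log4\pi\leq x\}\to e^{-e^{-x}}\qquad\text{as }n\to\infty\,.
\end{align*}
\end{thm}

From now on we index the alternatives by \(\lambda=\theta-1>-1\), writing \(z_\lambda\), \(v_\lambda\) and \(\Lambda_n(\lambda)\). We show that \(\Lambda_n(\lambda)\) is uniformly \(O_p(1)\) outside \([m,n/m]\) for each fixed \(m\), and that inside this interval it is uniformly close to a Gaussian counterpart when \(m\) is large. The letters \(C\) and \(c\) denote positive constants which depend only on \(T\) and may change from line to line.

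\subsection{Two classical results}

The first result is in \citet[Theorem~37.7]{billingsley95} and the second is in \citet[Theorem~8.2.7]{leadbetter83}.

\begin{skor}
Consider a random walk whose independent, identically distributed steps have mean 0, variance 1 and finite fourth moment. There are a standard Brownian motion \(W\) and stopping times \(0=\tau_0\leq\tau_1\leq\cdots\) such that \(\{W(\tau_k)\}\) is distributed as the walk, and the differences \(\tau_k-\tau_{k-1}\) are independent and identically distributed with mean 1 and finite variance.
\end{skor}

\begin{gauss}
Let a stationary Gaussian process have mean zero, continuous paths and covariance function \(\rho\). Suppose that \(\rho(t)=1-\sigma^2t^2/2+o(t^2)\) as \(t\to0\), with \(\sigma>0\), and that \(\rho(t)\log t\to0\) as \(t\to\infty\). If \(Y_H\) is its maximum over an interval of length \(H\) and \(a_H=(2\log H)^{1/2}\), then as \(H\to\infty\),
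\begin{align*}
P\{a_H(Y_H-a_H)-\log(\sigma/2\pi)\leq x\}\to e^{-e^{-x}}\,.
\end{align*}
\end{gauss}

In particular \(Y_H=a_H+O_p(1/a_H)\), and squaring gives the form we shall use:
\begin{align}
\label{eq:gaussmax}
P\left\{\tfrac12(Y_H)_+^2-\log H-\log(\sigma/2\pi)\leq x\right\}\to e^{-e^{-x}}\,.
\end{align}

\subsection{Maximising over the mixing proportion}

The mixing proportion is removed by a deterministic lemma. Part (b) is a variant of an inequality of \cite{gassiat02}, and part (c) uses the device by which \cite{owen90} bounds the Lagrange multiplier in empirical likelihood.

\begin{lem}
\label{lem:det}
Let \(b\geq1\) and \(z_1,\ldots,z_n\in(-1,b]\). Put \(A=\sum z_i\), \(Q=\sum z_i^2\), \(\ell(p)=\sum\log(1+pz_i)\) and \(L=\max_{0\leq p\leq1}\ell(p)\). Then
\begin{itemize}
\item[(a)] \(L\leq n^{-1}\left(\sum\sqrt{1+z_i}\right)^2\);
\item[(b)] if \(Q>0\), then \(L\leq bA^2/Q\);
\item[(c)] if \(Q>0\) and \(\delta=2b|A|/Q<1\), then
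\begin{align*}
(1-\delta)A_+^2/Q\leq2L\leq(1-\delta)^{-1}A_+^2/Q\,.
\end{align*}
\end{itemize}
\end{lem}

\begin{proof}
For \(r>0\),
\begin{align*}
\log(1-p+pr)\leq2\big(\sqrt{1-p+pr}-1\big)\leq2\big(\sqrt{1-p}-1\big)+2\sqrt{pr}\leq-p+2\sqrt{pr}\,.
\end{align*}
Summing over \(r=1+z_i\) and maximising the resulting quadratic in \(\sqrt p\) gives (a).

If \(A\leq0\) then \(L=0\), as \(\ell(p)\leq pA\), and (b) and (c) are trivial. So let \(A>0\); then \(\ell\) is maximised at some \(\hat p>0\). We have \(x-\log(1+x)=\int_0^xt(1+t)^{-1}dt=x^2/\{2(1+y)\}\) for some \(y\) between 0 and \(x\). Hence
\begin{align}
\label{eq:sandwich}
pA-\frac{p^2Q}{2(1-p)}\leq\ell(p)\leq pA-\frac{p^2Q}{2(1+pb)}\,,
\end{align}
the left side being read as \(-\infty\) at \(p=1\). The right side is at most \((1+pb)A^2/(2Q)\), so \(2L\leq(1+\hat pb)A^2/Q\), which gives (b). The right side is also non-negative at \(\hat p\), which says that \(\hat pb/(1+\hat pb)\leq\delta\). For \(\delta<1\) this means \(1+\hat pb\leq(1-\delta)^{-1}\), and the upper bound in (c) follows. For the lower bound take \(p=A/Q\leq\delta/2\) on the left of (\ref{eq:sandwich}), obtaining \(2L\geq(A^2/Q)(1-2p)/(1-p)\geq(1-\delta)A^2/Q\).
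\end{proof}

We apply the lemma with \(z_i=z_\lambda(X_i)\), writing \(A_\lambda\) and \(Q_\lambda\) for the two sums. Here
\begin{align*}
1+z_\lambda(x)=
\begin{cases}
(1+\lambda)e^{-\lambda x}&\text{for }0\leq x<T,\\
e^{-\lambda T}&\text{for }x=T,
\end{cases}
\qquad
v_\lambda=\frac{\lambda^2\{1-e^{-(1+2\lambda)T}\}}{1+2\lambda}\,;
\end{align*}
the formula for \(v_\lambda\) will be used only for \(\lambda\geq1\). As a Stieltjes measure on \((0,T]\), including the jump at \(T\),
\begin{align*}
dz_\lambda=-\lambda\,d\mu_\lambda\,,\qquad\text{where}\qquad
\mu_\lambda(dx)=e^{-\lambda x}\{\lambda\,dx+\nu(dx)\}
\end{align*}
is a positive measure. Define the empirical process
\begin{align*}
\alpha(x)=n^{-1/2}\sum_{i=1}^n\left[1\{X_i<x\}-(1-e^{-x})\right]\qquad(0<x\leq T)\,,
\end{align*}
and set \(\alpha(x)=0\) for \(x>T\). Then \(\|\alpha(x)\|\leq\sqrt x\). A right-continuous function \(h\) of bounded variation satisfies \(h(X_i)=h(0)+\int_{(0,T]}1\{X_i\geq x\}\,dh(x)\), so \(\sum_i\{h(X_i)-Eh(X_i)\}=-\sqrt n\int\alpha\,dh\). Taking \(h=z_\lambda\) and \(h=z_\lambda^2\) gives
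\begin{align}
\label{eq:parts}
A_\lambda=\sqrt n\,\lambda\int\alpha\,d\mu_\lambda\,,\qquad
Q_\lambda=nv_\lambda-\sqrt n\int\alpha\,d(z_\lambda^2)\,.
\end{align}

\subsection{Small and large rates}

\begin{lem}
\label{lem:outer}
For each fixed \(m\geq1\), \(\sup_{\lambda\notin[m,n/m]}\Lambda_n(\lambda)=O_p(1)\).
\end{lem}

\begin{proof}
First let \(-1<\lambda\leq m\), and put \(b=(1+m)e^T\), so that \(z_\lambda\leq b\) and \(\mu_\lambda\leq b\nu\). Let \(n_T\) be the number of censored observations. By (\ref{eq:parts}) and the mean value theorem,
\begin{align*}
|A_\lambda|\leq\sqrt n\,|\lambda|\,b\int|\alpha|\,d\nu\,,\qquad
Q_\lambda\geq n_T(e^{-\lambda T}-1)^2\geq n_T\lambda^2T^2e^{-2mT}\,.
\end{align*}
When \(n_T>0\), Lemma \ref{lem:det}(b) and the fact that \(\Lambda_n(0)=0\) give
\begin{align*}
\sup_{-1<\lambda\leq m}\Lambda_n(\lambda)\leq\frac{b^3e^{2mT}}{T^2}\,\frac n{n_T}\left(\int|\alpha|\,d\nu\right)^2.
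\end{align*}
This is \(O_p(1)\), because \(n_T/n\stackrel{P}{\to}e^{-T}\) and \(E\int|\alpha|\,d\nu\leq C\).

Next let \(\lambda\geq a=n/m\geq1\). Since \(\sqrt y\,e^{-y/4}\) is bounded for \(y>0\), we have for \(0<x\leq T\)
\begin{align*}
\sqrt{1+z_\lambda(x)}\leq\sqrt{2\lambda}\,e^{-\lambda x/2}\leq Cx^{-1/2}e^{-ax/4}\,.
\end{align*}
The last bound is free of \(\lambda\) and the null density is at most 1, so Lemma \ref{lem:det}(a) gives
\begin{align*}
E\sup_{\lambda\geq a}\Lambda_n(\lambda)^{1/2}
\leq C\sqrt n\int x^{-1/2}e^{-ax/4}\,\nu(dx)\leq C\sqrt{n/a}=C\sqrt m\,.
\end{align*}
Markov's inequality completes the proof.
\end{proof}

\subsection{A coupling in mean square}

The next lemma is a pointwise, and much weaker, relative of the weighted approximations of \cite{cchm86}, which are themselves known to be obtainable without the Hungarian construction \citep[see][]{shorack91}. The use of a Poisson sample size goes back to \cite{kac49}.

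\begin{lem}
\label{lem:couple}
For each \(n\), the sample can be constructed together with a standard Brownian motion \(B\) so that
\begin{align*}
\|\alpha(x)-B(x)\|\leq C\{(x/n)^{1/4}+x\}\qquad\text{for all }x>0\,.
\end{align*}
\end{lem}

\begin{proof}
Embed in \(W\) the random walk whose steps are centred Poisson(1) variables. Placing \(W(\tau_k)-W(\tau_{k-1})+1\) independent uniform points in each interval \((k-1,k]\) produces a unit-rate Poisson process \(\Pi\) with \(\Pi(k)-k=W(\tau_k)\). By the It\^o isometry, \(\|W(\tau_k)-W(k)\|^2=E|\tau_k-k|\leq C\sqrt k\). The increments of \(\Pi(t)-t\) and of \(W(t)\) between \(\lfloor t\rfloor\) and \(t\) each have variance \(t-\lfloor t\rfloor\leq\sqrt t\). Therefore
\begin{align}
\label{eq:poisson}
\|\Pi(t)-t-W(t)\|^2\leq C\sqrt t\qquad\text{for all }t\geq0\,.
\end{align}

List the \(N=\Pi(n)\) points in \((0,n]\) in random order, divide them by \(n\), and continue the list with fresh uniform variables on \((0,1)\). This gives independent uniform variables \(U_1,U_2,\ldots\), which are independent of \(N\). Set \(X_i=\min\{-\log(1-U_i),T\}\) and \(B(x)=n^{-1/2}W(nx)\). For \(x\leq T\) and \(u=1-e^{-x}\), almost surely,
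\begin{align*}
\alpha(x)-B(x)
={}&n^{-1/2}\Big[\sum_{i\leq n}1\{U_i<u\}-\sum_{i\leq N}1\{U_i<u\}\Big]\\
&+n^{-1/2}\left[\Pi(nu)-nu-W(nu)\right]+\left[B(u)-B(x)\right].
\end{align*}
Given \(N\), the first bracket is, up to sign, binomial with parameters \(|N-n|\) and \(u\). As \(E(N-n)^2=n\), the first term has second moment at most \(un^{-1/2}+u^2\). The other two have second moments at most \(C(u/n)^{1/2}\), by (\ref{eq:poisson}), and \(x-u\leq x^2/2\). Since \(u\leq\min(x,\sqrt x)\), the bound follows for \(x\leq T\). For \(x>T\) the norm in question is \(\sqrt x\leq x/\sqrt T\).
\end{proof}

We work with this construction from now on, and define for \(\lambda>0\)
\begin{align*}
\xi(\lambda)=\sqrt2\,\lambda^{3/2}\int_0^\infty e^{-\lambda x}B(x)\,dx=\sqrt{2\lambda}\int_0^\infty e^{-\lambda x}\,dB(x)\,.
\end{align*}
This Gaussian process has mean zero and continuous paths, and
\begin{align}
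\label{eq:cov}
E\left[\xi(e^s)\xi(e^t)\right]=\frac{2e^{(s+t)/2}}{e^s+e^t}=\frac1{\cosh\{(s-t)/2\}}\,.
\end{align}
Thus \(\xi(e^s)\) is stationary, and (\ref{eq:gaussmax}) applies to it with \(\sigma=\frac12\).

\subsection{Intermediate rates}

\begin{lem}
\label{lem:middle}
For \(m\geq1\) and \(n\geq m^2\), let
\begin{align*}
\Delta_{n,m}=\sup_{m\leq\lambda\leq n/m}\left|\Lambda_n(\lambda)-\tfrac12\xi(\lambda)_+^2\right|.
\end{align*}
For every \(\eta>0\), \(\sup_{n\geq m^2}P\{\Delta_{n,m}>\eta\}\to0\) as \(m\to\infty\).
\end{lem}

\begin{proof}
For \(1\leq\lambda\leq n\), define
\begin{align*}
R_\lambda&=\lambda^{3/2}\int e^{-\lambda x}|\alpha(x)|\,\nu(dx)\,,&
\varepsilon_\lambda&=(\lambda/n)^{1/4}+\lambda^{-1/2}\,,\\
D_\lambda&=\lambda^{3/2}\int_0^\infty e^{-\lambda x}|\alpha(x)-B(x)|\,dx\,,&
K_\lambda&=1+R_\lambda+D_\lambda/\varepsilon_\lambda\,.
\end{align*}
Minkowski's integral inequality, with \(\|\alpha(x)\|\leq\sqrt x\) and Lemma \ref{lem:couple}, gives \(\|R_\lambda\|\leq C\) and \(\|D_\lambda\|\leq C\varepsilon_\lambda\). Hence
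\begin{align}
\label{eq:K}
E K_\lambda^2\leq C\,.
\end{align}

We first bound the error at a single \(\lambda\), for every realisation. Put \(S=A_\lambda/(n\lambda/2)^{1/2}\) and \(V=Q_\lambda/(n\lambda/2)\). By (\ref{eq:parts}),
\begin{align*}
S=\sqrt2\,\lambda^{3/2}\int_0^\infty e^{-\lambda x}\alpha(x)\,dx+\sqrt{2\lambda}\int e^{-\lambda x}\alpha(x)\,\nu(dx)\,,
\end{align*}
so \(|S|\leq2\sqrt2R_\lambda\) and \(|S-\xi(\lambda)|\leq\sqrt2(D_\lambda+R_\lambda/\lambda)\). Since \(|z_\lambda|\leq\lambda\), the total variation measures satisfy \(|d(z_\lambda^2)|\leq2\lambda|dz_\lambda|\leq4\lambda^3e^{-\lambda x}\,d\nu\). Also \(|v_\lambda-\lambda/2|\leq C\), so (\ref{eq:parts}) gives \(|V-1|\leq C/\lambda+8(\lambda/n)^{1/2}R_\lambda\). Both \(1/\lambda\) and \((\lambda/n)^{1/2}\) are at most \(\varepsilon_\lambda\), and therefore
\begin{align}
\label{eq:three}
|S|\leq CK_\lambda\,,\qquad
|S-\xi(\lambda)|\leq C\varepsilon_\lambda K_\lambda\,,\qquad
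|V-1|\leq C\varepsilon_\lambda K_\lambda\,.
\end{align}
Apply Lemma \ref{lem:det}(c) with \(b=\lambda\), noting that \((A_\lambda)_+^2/Q_\lambda=S_+^2/V\) and \(\delta=(8\lambda/n)^{1/2}|S|/V\). If \(\varepsilon_\lambda K_\lambda\leq c\) for a small enough constant \(c\), then \(V\geq\frac12\) and \(\delta\leq C\varepsilon_\lambda K_\lambda\leq\frac12\), so that \(|2\Lambda_n(\lambda)-S_+^2|\leq C\varepsilon_\lambda K_\lambda S^2\). In the same case (\ref{eq:three}) gives \(|S_+^2-\xi(\lambda)_+^2|\leq C\varepsilon_\lambda K_\lambda^2\). As \(K_\lambda\geq1\), we conclude that
\begin{align}
\label{eq:pointwise}
\left|\Lambda_n(\lambda)-\tfrac12\xi(\lambda)_+^2\right|\leq C\varepsilon_\lambda K_\lambda^3
\qquad\text{whenever }\varepsilon_\lambda K_\lambda^3\leq c\,.
\end{align}

We now make the bound uniform. If \(\lambda\leq\lambda'\leq2\lambda\), then \(e^{-\lambda'x}\leq e^{-\lambda x}\), so \(R_{\lambda'}\leq2^{3/2}R_\lambda\) and \(D_{\lambda'}\leq2^{3/2}D_\lambda\). Also \(\frac12\leq\varepsilon_{\lambda'}/\varepsilon_\lambda\leq2\), and hence \(\varepsilon_{\lambda'}K_{\lambda'}^3\leq C\varepsilon_\lambda K_\lambda^3\). It is thus enough to consider the points \(\lambda_j=2^jm\) lying in \([m,n/m]\). By (\ref{eq:K}),
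\begin{align*}
E\sup_{m\leq\lambda\leq n/m}\left(\varepsilon_\lambda K_\lambda^3\right)^{2/3}
&\leq C\sum_j\varepsilon_{\lambda_j}^{2/3}\,EK_{\lambda_j}^2\\
&\leq C\sum_j\left\{(\lambda_j/n)^{1/6}+\lambda_j^{-1/3}\right\}\leq Cm^{-1/6}\,,
\end{align*}
because both sums are geometric. The lemma follows from Markov's inequality and (\ref{eq:pointwise}).
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:gumbel}]
Fix \(m\geq1\) and \(\eta>0\), and write \(F(x)=e^{-e^{-x}}\), \(d_n=\log\log n-\log4\pi\) and
\begin{align*}
M_n=\sup_{m\leq\lambda\leq n/m}\tfrac12\xi(\lambda)_+^2\,.
\end{align*}
On the logarithmic scale this interval has length \(H=\log(n/m^2)\), and \(\log H-\log\log n\to0\). So (\ref{eq:gaussmax}) and (\ref{eq:cov}) give \(P\{M_n-d_n\leq x\}\to F(x)\). In particular \(M_n\stackrel{P}{\to}\infty\), and by Lemma \ref{lem:outer}, with probability tending to one, \(\Lambda_n(\lambda)\leq M_n\) for all \(\lambda\notin[m,n/m]\). On that event \(|\Lambda_n-M_n|\leq\Delta_{n,m}\). Consequently every limit point of \(P\{\Lambda_n-d_n\leq x\}\) lies between \(F(x-\eta)-\gamma_m\) and \(F(x+\eta)+\gamma_m\), where \(\gamma_m=\sup_{n\geq m^2}P\{\Delta_{n,m}>\eta\}\). Let \(m\to\infty\), using Lemma \ref{lem:middle}, and then let \(\eta\to0\).
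\end{proof}

\section{Concluding remarks}
\label{sec:remarks}

The proof shows why the limit in Theorem \ref{thm:gumbel} does not involve \(T\). The maximum comes from large values of \(\lambda\), where the kernel \(e^{-\lambda x}\) sees only the empirical process near the origin. There \(\alpha\) is close to a Brownian motion, and the effects of both the censoring and the fixed sample size are absorbed by the error bound in Lemma \ref{lem:couple}. This is why we never need a Gaussian process with exactly the covariance of the scores. Censoring is put to use only in the first half of Lemma \ref{lem:outer}, where it keeps the density ratio bounded for \(\theta<1\) and supplies the lower bound on \(Q_\lambda\).

The argument relies on the alternatives being indexed by a single scale parameter. For chains with several freely varying rates, section \ref{sec:markov} establishes divergence, but we make no claim about its exact rate or about a limiting distribution.

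\end{document}
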